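# The Sample–Deployment Frontier of Partially Informed Optimization: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially informed optimization, one part of the gradient is observed and the residual must be learned from noisy function values. A method then spends two resources: samples, and deployments, the distinct decisions at which it samples. We determine the optimal trade-off between them for smooth nonconvex objectives in high dimension, up to logarithmic factors. Let the gradient be $L$-Lipschitz and the residual $L_v$-Lipschitz, let $\Delta_F$ be the initial gap and $\sigma_F^2$ the noise variance, and put $T=L_v\Delta_F/\varepsilon^2$. Finding an $\varepsilon$-stationary point takes $D\gtrsim dT$ deployments, and the minimax number of function samples is then
$$\widetilde\Theta\Big(dT+\frac{d^2\sigma_F^2T}{\varepsilon^4}\Big[L_v^2+L^2\Big(\frac{dT}{D}\Big)^3\Big]\Big).$$
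Thus samples fall as the cube of the deployment budget, until $L$ disappears from the rate. The upper bound integrates the known component along random arcs. The lower bound holds for all adaptive randomized methods, even when the known component is exact. It rests on an interpolation theorem for Gaussian fields, in which prescribing a whole gradient costs about as much as prescribing one value.

## 1 Introduction

Consider a smooth objective $F:\mathbb R^d\to\mathbb R$ with
$$\nabla F(x)=g_{\mathrm K}(x)+v(x). \tag{1}$$
The *known component* $g_{\mathrm K}$ can be queried. The *residual* $v$ shows itself only in noisy values of $F$. Chayti, Mirrokni and Jaggi (2026) identified this structure in performative prediction, performative reinforcement learning and bilevel problems with an opaque lower level.

**Samples.** Independent noise in the values is amplified by finite differences. Longer probes reduce the amplification, but curvature limits their length.

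**Deployments.** Observing anything at $x$ requires putting $x$ into effect, for example by posting a price schedule. Observing more customers under an existing schedule can be much cheaper than posting a new one.

**Prior approaches and this work.** Black-box methods use $O(d^2\varepsilon^{-6})$ samples and as many deployments (Hikima and Takeda, 2025; Liu et al., 2026). The PISO method of Chayti et al. tracks $v$ and replaces one of the three factors of $L$ in this rate by $L_v$. It uses $O(d^2\varepsilon^{-2})$ deployments, or $O(d\varepsilon^{-2})$ with $d$ times more samples. Its authors leave open whether that loss is necessary.

We determine the best sample count for each deployment budget. The loss of a factor $d$ can be avoided. A different trade-off, governed by $L/L_v$, cannot.

**Contributions.**

- We give a method that spends $m$ extra deployments on each probe and divides the sample count by $m^3$, for $m$ up to $(L/L_v)^{2/3}$ (Theorem 2).
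- Our main result shows that this law is optimal in all parameters jointly, up to logarithms (Theorem 3). When the residual is much smoother than the objective and noise is substantial, no method is optimal in both resources.
- When samples and deployments have the same price, we obtain the minimax query complexity. It contains an intermediate regime of order $d^{5/4}\varepsilon^{-3}$ (Corollary 5).

## 2 From straight probes to arc probes

**Setting and notation.** A *value call* at $x$ returns a noisy sample of $F(x)$, and a *known call* returns a sample of $g_{\mathrm K}(x)$. A *$(D,N)$-algorithm* is an adaptive randomized procedure that makes calls at no more than $D$ distinct points, and makes at most $N$ value calls. It may revisit points and may output any point. We write
$$T=\frac{L_v\Delta_F}{\varepsilon^2},\qquad \kappa=\frac{L}{L_v},\qquad \nu=\frac{d\sigma_F^2L^2}{\varepsilon^4}.$$
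Roughly, $T$ counts how often the residual must be relearned, and $\nu$ is the number of samples an ordinary probe needs. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**A first measurement, and its cost.** For $u\sim\mathcal N(0,I_d)$, subtracting $\langle g_{\mathrm K}(x),u\rangle$ from the central difference of $F$ at $x\pm\mu u$ measures $\langle v(x),u\rangle$. The error has order $L\mu\sqrt d$ even when $v$ is constant, because $g_{\mathrm K}$ varies between the two points. This limits the radius $\mu$, and the number of samples needed is proportional to $\mu^{-2}$.

**Integrating the known component instead.** Draw an independent $u'\sim\mathcal N(0,I_d)$ and join $-u$ to $u$ by the arc
$$u(t)=-u\cos t+u'\sin t,\qquad 0\le t\le\pi .$$
For $i=1,\dots,m$, draw $t_i$ independently and uniformly from $[(i-1)\pi/m,\,i\pi/m]$. The *arc probe* at $x$ is
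$$Y=\frac{\widehat F(x+\mu u)-\widehat F(x-\mu u)}{2\mu}-\langle\widehat g_{\mathrm K}(x),u\rangle-\frac{\pi}{2m}\sum_{i=1}^m\big\langle \widehat g_{\mathrm K}(x+\mu u(t_i))-\widehat g_{\mathrm K}(x),\,\dot u(t_i)\big\rangle. \tag{2}$$
Each $\widehat F$ averages $n_F$ fresh calls. The estimate $\widehat g_{\mathrm K}$ averages $n_K$ fresh calls at $x$, and $\lceil n_K/m\rceil$ at each node of the arc.

**Lemma 1 (Arc probes).** *Under Assumptions 1–2 below, with $L_m^2=L_v^2+L^2/m^3$,*
$$\mathbb E\big(Y-\langle v(x),u\rangle\big)^2\le17d\mu^2L_m^2+\frac{\sigma_F^2}{2\mu^2n_F}+\frac{10\sigma_K^2}{n_K}.$$

**Why an arc.** At each time, the position $u(t)$ and the velocity $\dot u(t)$ are independent standard Gaussians. This is the Maurey–Pisier rotation (Pisier, 1986). It makes the time derivative of the integrand of order $L\mu\sqrt d$, where a direct estimate gives $L\mu d$. Stratified sampling then gains the classical factor $m^{-3/2}$.

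> **Algorithm 1 (Residual tracking with arc probes).**
> Set $K=\lceil\kappa\rceil$, $\eta=1/(4KL_v)$, $x=0$ and $\widehat v=-\widehat g_{\mathrm K}(0)$. Run $J=\lceil16T\rceil$ epochs, each consisting of two steps.
>
> 1. Repeat $6d$ times, or $\lceil4d\log(300\kappa T)\rceil$ times in the first epoch: take a fresh arc probe at $x$ and set
> $$\widehat v\leftarrow\widehat v+\frac{Y-\langle\widehat v,u\rangle}{d+\|u\|^2}\,u .$$
> 2. Repeat $K$ times: $x\leftarrow x-\eta\,(\widehat g_{\mathrm K}(x)+\widehat v)$.
>
> Output a uniformly chosen one of the $JK$ points from which a descent step was taken.

## 3 Complexity

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, $v$ is $L_v$-Lipschitz, and $F(0)-\inf F\le\Delta_F$. Also $\varepsilon^2/\Delta_F\le L_v\le L$.

The last condition is a normalization. One can always enlarge $L_v$, and if $L_v>L$ one can replace $g_{\mathrm K}$ by zero. A fixed weight on the known component can be absorbed into $g_{\mathrm K}$, which need not be a gradient field.

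**Assumption 2 (Oracles).** Each call uses fresh randomness, and the law of its answer depends only on its type and its point. Value calls and known calls are unbiased, with mean squared errors at most $\sigma_F^2$ and $\sigma_K^2$ respectively.

**Theorem 2 (Upper bound).** *For any integer $m\ge1$, run Algorithm 1 with*
$$\mu=\frac{\varepsilon}{80\sqrt d\,L_m},\qquad n_F=1+\Big\lfloor\frac{150\sigma_F^2}{\mu^2\varepsilon^2}\Big\rfloor,\qquad n_K=1+\Big\lfloor\frac{3000\sigma_K^2}{\varepsilon^2}\Big\rfloor .$$
*Under Assumptions 1–2, its output satisfies $\mathbb E\|\nabla F(\widehat x)\|^2\le\varepsilon^2$. With $\bar T=T+\log\kappa$, it uses*
$$D\le C(\kappa T+md\bar T),\qquad N\le Cd\bar T\Big(1+\frac{\nu}{\kappa^2}+\frac{\nu}{m^3}\Big),$$
*and at most $C(md\bar T+n_K(\kappa T+d\bar T))$ known calls.*

Say that an algorithm *succeeds* if $\|\nabla F(\widehat x)\|\le\varepsilon$ with probability at least $1/2$ on every instance satisfying Assumptions 1–2.

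**Theorem 3 (Main).** *Let $\Lambda=\log(2dD\kappa)$, and suppose that $\sigma_F>0$, $T\ge C$ and $d\ge CT\Lambda$. Every $(D,N)$-algorithm that succeeds satisfies*
$$D\ge c\,dT\qquad\text{and}\qquad N\ge c\,dT\Big(1+\frac{\nu}{\kappa^2}+\frac{\nu}{\Lambda^8}\Big(\frac{dT}{D}\Big)^3\Big).$$
*This holds even for instances in which $g_{\mathrm K}$ is a gradient field, known calls are exact, and the value noise is Gaussian.*

### 3.1 The frontier

**Corollary 4 (Cubic law).** *Suppose $\sigma_F>0$, $T\ge C(1+\log\kappa)$, $d\ge\max\{\kappa,CT\Lambda\}$ and $D\ge CdT$. The least $N$ for which a $(D,N)$-algorithm succeeds is*
$$N^\star(D)\asymp dT\Big(1+\frac{\nu}{\kappa^2}+\nu\Big(\frac{dT}{D}\Big)^3\Big),$$
*up to absolute constants and a factor of at most $\Lambda^8$ in the last term.*

*Proof.* Apply Theorem 2 at accuracy $\varepsilon/2$ with $m=\lfloor cD/(dT)\rfloor$, and use Markov's inequality. Theorem 3 gives the converse. ∎

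Suppose $\nu\ge\kappa^2$. A method with the optimal order of deployments then needs $\widetilde\Theta(d^2\sigma_F^2L^2L_v\Delta_F\varepsilon^{-6})$ samples, so the factor $L^2$ in the rate of PISO is unavoidable at that end. Replacing it by $L_v^2$ takes $\widetilde\Theta(dL^{2/3}L_v^{1/3}\Delta_F\varepsilon^{-2})$ deployments.

| Method | Deployments | Function samples |
|---|---|---|
| Black box (Hikima and Takeda, 2025; Liu et al., 2026) | $\kappa\,dT\nu$ | $\kappa\,dT\nu$ |
| PISO, moderate batches | $d^2T$ | $dT\nu$ |
| PISO, largest batches | $dT$ | $d^2T\nu$ |
| Algorithm 1, $1\le m\le\kappa^{2/3}$ | $m\,dT$ | $dT\nu/m^3$ |
| Lower bound for every method | $m\,dT$ | $dT\nu/(m^3\Lambda^8)$ |

*Table 1: Leading terms when $\nu\ge\kappa^2$ and $d\ge\kappa$, omitting initialization. The PISO analysis also allows a trajectory-wise $L_v$; ours uses the global constant.*

**The lower bound applies to performative prediction.** Let a sample at decision $x$ be $(x',g,o)$, where $x'=x$, $g=g_{\mathrm K}(x)$ and $o\sim\mathcal N(F(x),\sigma_F^2)$. Take the known loss $o+\langle g,x-x'\rangle$. The performative risk is $F$, and the expected loss gradient is $g_{\mathrm K}$. Each sample reveals exactly one call of each type. So Theorem 3 also covers learners who know the loss and see the raw data, over the class defined by Assumption 1.

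### 3.2 A single budget

**Corollary 5.** *Let one query return a value sample together with the exact $g_{\mathrm K}(x)$, and put*
$$\bar Q=\frac{L_v\Delta_F}{\varepsilon^2}\Big(d+\frac{d^{5/4}\sqrt{\sigma_FL}}{\varepsilon}+\frac{d^2\sigma_F^2L_v^2}{\varepsilon^4}\Big).$$
*Assume the conditions of Corollary 4 on $\sigma_F$, $T$ and $d$, with $\Lambda$ evaluated at $D=\bar Q$. Then the minimax number of queries lies between $c\bar Q/\Lambda^2$ and $C\bar Q$.*

*Proof.* We have $\bar Q=dT(1+\nu^{1/4}+\nu/\kappa^2)$. For the upper bound, take $m=\lceil\nu^{1/4}\rceil$ and count $D+N$ queries. If $Q\le\bar Q$ queries suffice, Theorem 3 with $D=N=Q$ gives $Q\ge cdT(1+\nu/\kappa^2)$ and $Q^4\ge c(dT)^4\nu/\Lambda^8$. ∎

The middle term dominates when $1\le\nu\le\kappa^{8/3}$.

### 3.3 Why no method does better

Locally, the hard instance has an unknown constant residual $-\theta$, and its known component contains the gradient of a rough random function $V$. Values reveal $V(\xi)-\langle\theta,\xi\rangle$, so learning $\theta$ means recovering values of $V$ from its gradients. A count of observed numbers does not rule this out, since each deployment reveals $d$ exact reals.

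We show that, for any $md$ points, the function $\langle\theta,\cdot\rangle$ can be imitated by a statistically plausible change of $V$ whose gradient vanishes at every one of them. The imitation works for $\theta$ in a subspace of almost full dimension. Up to logarithms, its error is that of moving each point a distance $m^{3/2}\varepsilon/L$. Longer probes therefore give no further benefit. A chain of $\Theta(T)$ independent copies of this problem gives Theorem 3.

## 4 Related work

**Known gradient components.** The model, residual tracking and the deployment accounting follow Chayti et al. (2026). Hikima et al. (2025) and Fischer and Paccagnan (2026) exploit known components in performative and bilevel problems. Taking several auxiliary steps per correction follows Chayti and Karimireddy (2024). Our update of $\widehat v$ is a sketch-and-project step, as in SEGA (Hanzely et al., 2018). Deployments for performative *stability* are studied by Mendler-Dünner et al. (2020) and Farina and Perdomo (2026).

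**Lower bounds.** Shamir (2013) established the $d^2$ cost of independent value noise in convex problems. Hidden chains for stationarity come from Carmon et al. (2020) and Arjevani et al. (2023). The closest construction is that of Xia and Yuan (2026), who gate each stage of a chain by a well with a hidden centre. In high dimension and for a range of initial gaps, they obtain $\Omega(d\varepsilon^{-4})$ with reusable samples and $\Omega(d\varepsilon^{-2})$ with exact values. Our chain has a similar architecture. Their oracle returns scalars and has one budget, whereas ours also returns exact vectors and has two.

**Quadrature and interpolation.** The rate $m^{-3/2}$ for randomized integration of Lipschitz functions is due to Bakhvalov (1959). For a constant function and values alone, Lemma 7 reduces, up to a constant, to Vybíral's (2020) variant of the Schur product theorem for the Gaussian kernel. We adapt that idea to smoothed bounded functions and their gradients. Lemma 9 combines the hitting-set argument of Ullman and Yannakakis (1991) with McShane's (1934) extension formula.

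## 5 Conclusion

In high dimension, samples and deployments in partially informed optimization obey a cubic law, attained by integrating the known component along Gaussian arcs. The logarithmic gap and the frontier in low dimension remain open. So do the frontier under higher-order smoothness and the optimal number of known calls when these are noisy. The results are worst-case statements, and we report no experiments.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
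- E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.
- E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
- G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
- M. Fischer, D. Paccagnan. Black-box followers, white-box leaders: partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.
- F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. *NeurIPS*, 2018.
- Y. Hikima, H. Sawada, A. Fujino. Guided zeroth-order methods for stochastic non-convex problems with decision-dependent distributions. *ICML*, 2025.
- Y. Hikima, A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929, 2025.
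- C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.
- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

## A Overview of the appendix and notation

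Appendix B proves the upper bound. Appendix C constructs the rough field and proves the interpolation theorem. Appendix D treats one hidden residual, and Appendix E proves Theorem 3.

We write $\mathbb B(x,r)$ for a closed ball, $Z$ for a standard Gaussian vector, and $P_\rho w(\xi)=\mathbb Ew(\xi+\rho Z)$. Thus $P_\rho P_r=P_{\sqrt{\rho^2+r^2}}$. Fix a smooth nonincreasing $\psi$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$ and $|\psi'|\le5/4$. Let $\chi(z)=\psi(4\|z\|-1)$. This bump equals one for $\|z\|\le1/4$, vanishes for $\|z\|\ge1/2$, and has $\|\nabla\chi\|\le5$.

We use the following standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001; Bellec and Zhang, 2021).

- **(G1)** A $\lambda$-Lipschitz function of $Z$ has variance at most $\lambda^2$. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\lambda^2)}$. The same holds for the supremum of a bounded centred Gaussian process with variances at most $\lambda^2$.
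- **(G2)** The expected supremum of a centred Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt$, where $\mathsf N(t)$ is the covering number in its $L^2$ metric.
- **(G3)** If an $n\times M$ matrix, $M\le n$, has independent $\mathcal N(0,1/n)$ entries, its singular values lie within $\sqrt{M/n}+t$ of one with probability at least $1-2e^{-nt^2/2}$.
- **(G4)** For $a$ uniform on the unit sphere of $\mathbb R^p$ and fixed $y$, $\mathbb P(\langle a,y\rangle>\|y\|/2)\le e^{-p/8}$.
- **(G5)** A smooth Lipschitz vector field $\Phi$ satisfies $\mathbb E(\langle\Phi(Z),Z\rangle-\operatorname{div}\Phi(Z))^2=\mathbb E\|\Phi(Z)\|^2+\mathbb E\operatorname{tr}(\nabla\Phi(Z)^2)$.

## B The upper bound

### B.1 Proof of Lemma 1

Put $\Phi(w)=\nabla F(x+\mu w)-\nabla F(x)$ and
$$a(t)=\langle\Phi(u(t)),\dot u(t)\rangle,\qquad a_v(t)=\langle v(x+\mu u(t))-v(x),\dot u(t)\rangle .$$
Since $\int_0^\pi\dot u=2u$, the exact central difference equals $\langle\nabla F(x),u\rangle+\frac12\int_0^\pi a$. With exact oracles, (2) therefore gives
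$$Y-\langle v(x),u\rangle=\frac12\Big[\int_0^\pi a-\frac\pi m\sum_ia(t_i)\Big]+\frac{\pi}{2m}\sum_ia_v(t_i). \tag{3}$$

*Step 1: the residual term.* Independence of $u(t)$ and $\dot u(t)$ gives $\mathbb Ea_v(t)^2\le d\mu^2L_v^2$. By Jensen's inequality, the last term of (3) has second moment at most $(\pi^2/4)d\mu^2L_v^2$.

*Step 2: the quadrature term.* Suppose first that $F$ is infinitely differentiable. The matrix $H=\nabla\Phi(u(t))$ is symmetric and has norm at most $L\mu$. Since $\ddot u=-u$, at time $t$ we have
$$a'=\big(\dot u^\top H\dot u-\operatorname{tr}H\big)-\big(\langle\Phi(u),u\rangle-\operatorname{tr}H\big).$$
Given $u(t)$, the first bracket has mean zero and variance $2\|H\|_{\mathrm F}^2$, and the second is fixed. By (G5),
$$\mathbb Ea'(t)^2=3\,\mathbb E\|H\|_{\mathrm F}^2+\mathbb E\|\Phi(u(t))\|^2\le4d\mu^2L^2 .$$
Hence $\mathbb E(a(t)-a(t'))^2\le4d\mu^2L^2(t-t')^2$. This inequality extends to every $F$ with $L$-Lipschitz gradient by mollification, under which gradients converge uniformly.

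Given $(u,u')$, the bracket in (3) is a sum of $m$ independent centred terms. Two independent uniform points of a stratum have mean squared distance $\pi^2/(6m^2)$. So the bracket has second moment at most
$$m\cdot\frac{\pi^2}{m^2}\cdot\frac12\cdot4d\mu^2L^2\cdot\frac{\pi^2}{6m^2}=\frac{\pi^4d\mu^2L^2}{3m^3}.$$
With Step 1, the second moment of (3) is at most $d\mu^2(\pi^4L^2/(6m^3)+\pi^2L_v^2/2)\le17d\mu^2L_m^2$.

*Step 3: oracle noise.* Given the arc and the nodes, the batch errors are independent and centred, so their second moments add to that of (3). The values contribute at most $\sigma_F^2/(2\mu^2n_F)$.

Given $t_i$, the error at node $i$ is independent of $\dot u(t_i)$. The nodes therefore contribute at most $(\pi^2/4)\sigma_K^2/n_K$ in total. The error at $x$ is paired with $u-\frac{\pi}{2m}\sum_i\dot u(t_i)$. Given the times, this vector is an isotropic Gaussian with coordinate variance at most $(1+\pi/2)^2$. Finally, $\pi^2/4+(1+\pi/2)^2<10$. ∎

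**Remark.** The finite-difference error $b=\frac12\int_0^\pi a$ satisfies $\mathbb Eb^4\le3(\pi L\mu/2)^4d(d+2)$. By Cauchy–Schwarz, $\mathbb E[b^2\|u\|^2]\le5L^2\mu^2d(d+2)$. For Gaussian probes, this is the second-moment bound left open by Chayti et al. (2026).

### B.2 Proof of Theorem 2

Let $\zeta=Y-\langle v(x),u\rangle$. With the stated parameters, Lemma 1 gives $\mathbb E\zeta^2\le\varepsilon^2/100$, conditionally on the past.

*Step 1: one probe.* Put $E=\widehat v-v(x)$ and $\beta=1/(d+\|u\|^2)$. The new error is $E^+=E-\beta(\langle E,u\rangle-\zeta)u$. Since $\beta\|u\|^2\le1$,
$$\|E^+\|^2\le\|E\|^2-\beta\langle E,u\rangle^2+\beta\zeta^2 .$$
By rotational invariance and Cauchy–Schwarz,
$$\mathbb E\,\beta\langle E,u\rangle^2=\frac{\|E\|^2}{d}\,\mathbb E\frac{\|u\|^2}{d+\|u\|^2}\ge\frac{\|E\|^2}{d}\cdot\frac{d^2}{d^2+d(d+2)}\ge\frac{\|E\|^2}{4d}.$$
As $\beta\le1/d$, the mean squared error after $k$ probes is at most $e^{-k/(4d)}\|E\|^2+0.04\varepsilon^2$.

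*Step 2: tracking.* Let $\mathcal E_j$ be the mean squared error after the probes of epoch $j$. The initial mean squared error is at most $\|\nabla F(0)\|^2+\sigma_K^2/n_K\le3L\Delta_F$, so $\mathcal E_1\le0.05\varepsilon^2$.

Let $G_k$ denote the descent directions, and let $\mathcal S_j$ be the average of $\mathbb E\|G_k\|^2$ over epoch $j$. Within that epoch, the mean squared change of $v$ is at most $L_v^2\eta^2K^2\mathcal S_j=\mathcal S_j/16$. Thus
$$\mathbb E\|\widehat v-v(x)\|^2\le2\mathcal E_j+\mathcal S_j/8$$
at every iterate of the epoch, including the last. Since $e^{-3/2}<1/4$, Step 1 gives $\mathcal E_{j+1}\le\mathcal E_j/2+\mathcal S_j/32+0.04\varepsilon^2$. Summing,
$$\sum_j\mathcal E_j\le\tfrac1{16}\sum_j\mathcal S_j+0.1J\varepsilon^2 .$$

*Step 3: descent.* Because $\eta\le1/(2L)$, smoothness and polarization give
$$\|\nabla F(x_k)\|^2\le\tfrac2\eta\big(F(x_k)-F(x_{k+1})\big)-\tfrac12\|G_k\|^2+\|G_k-\nabla F(x_k)\|^2 .$$
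Averaging over all steps,
$$\mathbb E\|\nabla F(\widehat x)\|^2\le\frac{8L_v\Delta_F}{J}+\frac1J\sum_j\Big(2\mathcal E_j-\frac38\mathcal S_j\Big)+\frac{\sigma_K^2}{n_K}\le\varepsilon^2 .$$

There are $JK\le C\kappa T$ descent steps, each with $n_K$ known calls, and at most $Cd\bar T$ probes. A probe uses $m+2$ points besides its centre, $2n_F$ value calls and at most $2n_K+m$ known calls. Since $n_F\le C(1+\nu/\kappa^2+\nu/m^3)$, the counts follow. ∎

## C Flat interpolation in a Gaussian field

In Appendices C and D, fix an integer $n\ge20$ and reals $m,R\ge1$. Put
$$\ell=\log(2nmR),\qquad S=\lceil\log_2(2R)\rceil\le2\ell .$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-\|\xi-\xi'\|^2/4}$ on $\mathbb R^n$. For integers $i\le S$, let $W_i$ be independent centred smooth Gaussian fields with this covariance. Define
$$W(\xi)=\sum_{i\le S}\alpha_iW_i(\xi/2^i),\qquad \alpha_i=\min\{2^i,8^i\}.$$

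**Lemma 6 (Curvature).** *$W$ is almost surely $C^2$. With probability at least $1-e^{-n}$, we have $\|\nabla^2W\|\le C\sqrt{n\ell}$ on $\mathbb B(0,2^S)$.*

*Proof.* The spectral measure of $W_0$ is the law of $\omega\sim\mathcal N(0,I/2)$. For unit vectors $w$, the process $w^\top\nabla^2W_0(\xi)w$ has variance $3/4$. Its mean squared increments are
$$\mathbb E\big|\langle\omega,w\rangle^2e^{\mathrm i\langle\omega,\xi\rangle}-\langle\omega,w'\rangle^2e^{\mathrm i\langle\omega,\xi'\rangle}\big|^2\le C(\|w-w'\|^2+\|\xi-\xi'\|^2).$$
Applying (G2) to this process together with its negative gives
$$\mathbb E\sup_{\|\xi\|\le r}\|\nabla^2W_0(\xi)\|\le C\sqrt{n\log(2+r)}.$$
Since $\alpha_i4^{-i}=2^{-|i|}$, the Hessian series converges locally uniformly. The series of values and gradients converge at the origin, so $W$ is $C^2$. The expected supremum on $\mathbb B(0,2^S)$ is at most
$$C\sum_{i\le S}2^{-|i|}\sqrt{n(S+|i|+2)}\le C\sqrt{n\ell}.$$
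The variance of $w^\top\nabla^2W(\xi)w$ is at most $C$, so (G1) finishes the proof. ∎

For $h=\sum_{i\le S}\alpha_ih_i(\cdot/2^i)$ with $h_i\in\mathcal H$, let $\|h\|_W^2$ be the infimum of $\sum_i\|h_i\|_{\mathcal H}^2$ over such representations. When that sum is finite, the series for $h$ and $\nabla h$ converge uniformly. If $\mathcal L$ is a finite linear combination of values and first derivatives, the reproducing property and Cauchy–Schwarz give
$$(\mathcal Lh)^2\le\|h\|_W^2\operatorname{Var}(\mathcal LW). \tag{4}$$

The next lemma imposes $n+1$ conditions per point at a cost that does not depend on $n$.

**Lemma 7 (Values and gradients together).** *Let $X\subset\mathbb R^n$ be finite, and let $w:\mathbb R^n\to\mathbb R$ be bounded and measurable. There is $h\in\mathcal H$ with the same values and gradients as $P_1w$ on $X$, and with $\|h\|_{\mathcal H}^2\le2|X|\,\|w\|_\infty^2$.*

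*Proof.* Let $\phi_\xi\in L^2(\mathbb R^n)$ be the square root of the density of $\mathcal N(\xi,I)$. Then $\langle\phi_\xi,\phi_{\xi'}\rangle^2=e^{-\|\xi-\xi'\|^2/4}$, so $\phi_\xi\otimes\phi_\xi$ is a feature map for $\mathcal H$. Hence, for every Hilbert–Schmidt operator $\mathsf B$, the function $h(\xi)=\langle\phi_\xi,\mathsf B\phi_\xi\rangle$ has $\|h\|_{\mathcal H}\le\|\mathsf B\|_{\mathrm{HS}}$.

Let $\mathsf M$ be multiplication by $w$, so that $\langle\phi_\xi,\mathsf M\phi_\xi\rangle=P_1w(\xi)$. Let $\mathsf P$ be the orthogonal projection onto the span of $\{\phi_x:x\in X\}$, and take
$$\mathsf B=\mathsf P\mathsf M+(I-\mathsf P)\mathsf M\mathsf P .$$
The two summands have orthogonal ranges, rank at most $|X|$ and norm at most $\|w\|_\infty$. This gives the norm bound. Moreover, $\mathsf M-\mathsf B=(I-\mathsf P)\mathsf M(I-\mathsf P)$. For $x\in X$, it follows that
$$|P_1w(\xi)-h(\xi)|\le\|w\|_\infty\|\phi_\xi-\phi_x\|^2\le\tfrac14\|w\|_\infty\|\xi-x\|^2 .$$
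So the values and gradients agree at $x$. ∎

**Lemma 8 (Flat interpolation).** *There is an absolute constant $A$ with the following property. Let $0\in X\subset\mathbb B(0,2^S)$ and $|X|\le2mn$. Let $f:X\to\mathbb R$ be $1$-Lipschitz, with $f(0)=0$ and with $f(x)=f(x')$ whenever $\|x-x'\|\le A\sqrt\ell$. Then there is $h$ such that*
$$h=f\ \text{ and }\ \nabla h=0\ \text{ on }X,\qquad \|h\|_W^2\le C|X|\ell^2 .$$

*Proof.* We build a function that equals $f(x)$ near each $x\in X$ and has the form $\sum_iP_{2^i}w_i$. We then apply Lemma 7 at each scale.

*Step 1: nearest neighbours.* Let $\pi_X$ be a measurable nearest-point map onto $X$, and put $\bar f=f\circ\pi_X$. Then $|\bar f|\le2^S$.

Fix $x\in X$, $\xi\in\mathbb B(x,1)$, $\rho\ge1$ and $0<r\le2\rho$. If $\pi_X(\xi+rZ)=x'\ne x$, the component of $rZ$ along $x'-x$ is at least $\|x'-x\|/2-1$. For $A\ge4$, a union bound gives
$$\mathbb P\big(\|\pi_X(\xi+rZ)-x\|>A\rho\sqrt\ell\big)\le|X|e^{-A^2\ell/128}=:p_0. \tag{5}$$

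*Step 2: coarse scales.* Put $f_S=\bar f$, and $f_i=\bar f-P_{\sqrt3\,2^i}\bar f$ for $0\le i<S$. Telescoping gives
$$\sum_{i=0}^SP_{2^i}f_i=P_1\bar f .$$
Let $\tilde f_i$ be $f_i$ clipped to absolute value $2A2^i\sqrt\ell$, so that $\tilde f_S=f_S$. Define $g_0=\sum_{i=0}^SP_{2^i}\tilde f_i$.

Keep $x,\xi$ as in Step 1. For $\rho=2^i$ with $i<S$, put $o=(|\bar f-f(x)|-A\rho\sqrt\ell)_+$. Then
$$|f_i-\tilde f_i|\le o+P_{\sqrt3\rho}\,o .$$
By (5), the Lipschitz property of $f$ and Jensen's inequality, each term on the right has norm at most $2^{S+1}\sqrt{p_0}$ in $L^2(\mathcal N(\xi,\rho^2I))$. The function $\bar f-f(x)$ obeys the same bound in $L^2(\mathcal N(\xi,I))$, by (5) with $\rho=1$ and the last hypothesis on $f$.

Differentiating the Gaussian density and applying Cauchy–Schwarz shows that, for $\rho\ge1$, each partial derivative of $P_\rho w$ of order $0$ to $4$ at $\xi$ is at most $5\|w\|_{L^2(\mathcal N(\xi,\rho^2I))}$ in absolute value. Now
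$$g_0-f(x)=P_1(\bar f-f(x))-\sum_{i=0}^{S-1}P_{2^i}(f_i-\tilde f_i).$$
So all those partial derivatives of $g_0-f(x)$ are bounded by $C(S+1)2^S\sqrt{p_0}$ on $\mathbb B(x,1)$.

*Step 3: exact flatness.* Let $\bar\chi=1-\prod_{x\in X}(1-\chi(\cdot-x))$. Its partial derivatives up to order four are bounded by $C|X|^4$. Define $g_1=\bar\chi\cdot(f(x)-g_0)$ on each $\mathbb B(x,1)$, and $g_1=0$ elsewhere. The definitions agree on overlaps, since overlapping balls carry the same value of $f$.

The function $g_1$ is smooth and compactly supported, and $g_0+g_1=f(x)$ near each $x\in X$. Its partial derivatives up to order four are bounded by $C|X|^4(S+1)2^S\sqrt{p_0}$. Each of $n$, $|X|$ and $2^S$ is at most $e^\ell$, so a large absolute $A$ makes this bound at most $n^{-2}$. In particular, $g_1$ and its bi-Laplacian are bounded by one.

*Step 4: fine scales.* Taylor expansion of the heat semigroup gives
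$$\big\|P_rg_1-g_1-\tfrac12r^2\operatorname{tr}\nabla^2g_1\big\|_\infty\le r^4/8 . \tag{6}$$
Let $Q_r=(4P_r-P_{2r})/3$. As $r\to0$, $Q_rg_1$ tends to $g_1$ together with its gradient. For $r=2^i$ with $i<0$,
$$(Q_r-Q_{2r})g_1=P_rw_i,\qquad w_i:=\tfrac13\big(4-5P_{\sqrt3r}+P_{\sqrt{15}r}\big)g_1 .$$
On substituting (6), the terms of order $1$ and $r^2$ cancel, so $\|w_i\|_\infty\le12\cdot16^i$. Put $w_0=\tilde f_0+\frac13(4-P_{\sqrt3})g_1$, and $w_i=\tilde f_i$ for $1\le i\le S$. Then
$$g_0+g_1=\sum_{i\le S}P_{2^i}w_i ,$$
with convergence of values and gradients.

*Step 5: assembly.* By Lemma 7, rescaled, there are $h_i\in\mathcal H$ such that $\alpha_ih_i(\cdot/2^i)$ matches the values and gradients of $P_{2^i}w_i$ on $X$, and $\|h_i\|_{\mathcal H}^2\le2|X|\|w_i\|_\infty^2/\alpha_i^2$. The sum $h=\sum_i\alpha_ih_i(\cdot/2^i)$ interpolates as required, and
$$\|h\|_W^2\le C|X|\Big((S+1)\ell+\sum_{i<0}4^i\Big)\le C|X|\ell^2 . \qquad∎$$

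## D One hidden residual

Lemma 8 needs nearby points to carry equal values. The next lemma arranges this after a few linear constraints.

**Lemma 9 (Merging nearby points).** *Let $0\in X\subset\mathbb R^n$ be finite, let $k\ge1$ be an integer and let $r>0$. There is $X_0\subset X$ with $|X_0|\le\lceil(|X|/k)\log(2|X|^2)\rceil$ such that the following holds. If $\varphi:X\to\mathbb R$ is $\lambda$-Lipschitz and vanishes on $X_0\cup\{0\}$, there is a $\lambda$-Lipschitz $f:X\to\mathbb R$ with*
$$f(0)=0,\qquad |f-\varphi|\le2\lambda kr,\qquad f(x)=f(x')\ \text{ whenever }\|x-x'\|\le r .$$

*Proof.* Give the complete graph on $X$ the edge lengths $(\|x-x'\|-r)_+$, and let $d_*$ be its shortest-path pseudometric. Fix a simple shortest path for each pair.

From each path with at least $k$ vertices, take the set of its first $k$ vertices and the set of its last $k$ vertices. This gives at most $2|X|^2$ sets. A sample of $t\ge1$ uniform points misses a given set with probability less than $e^{-kt/|X|}$. So some $X_0$ of the stated size meets them all.

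We claim that
$$|\varphi(x)-\varphi(x')|\le\lambda\big(d_*(x,x')+2kr\big). \tag{7}$$
If the path has fewer than $k$ vertices, sum along its edges. Otherwise, sum from $x$ to its first vertex in $X_0$, and from its last vertex in $X_0$ to $x'$. These two subpaths share no edge, each has fewer than $k$ edges, and $\varphi$ vanishes on $X_0$. This proves (7).

The function $f_1(x)=\min_{x'}\{\varphi(x')+\lambda d_*(x,x')\}$ is $\lambda$-Lipschitz for $d_*$, and (7) gives $\varphi-2\lambda kr\le f_1\le\varphi$. Since $d_*(x,x')\le(\|x-x'\|-r)_+$, the function $f=f_1-f_1(0)$ has all the stated properties. ∎

Define
$$V(\xi)=\tau\big[W(\xi/\delta)-W(0)-\langle\nabla W(0),\xi/\delta\rangle\big],\qquad \delta=C_1\sqrt m\,\ell^2,\quad \tau=\frac{c_1\delta^2}{\sqrt{n\ell}}. \tag{8}$$
By Lemma 6, we can fix $c_1$ so that, for every $C_1\ge1$, with probability at least $1-e^{-n}$,
$$\|\nabla^2V\|\le1/100\quad\text{on }\mathbb B(0,2R). \tag{9}$$
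The constant $C_1$ is fixed in the next proof. Note that $V(0)=0$ and $\nabla V(0)=0$.

**Proposition 10 (One key).** *Let $\theta\sim\mathcal N(0,I/n)$ be independent of $V$, and let $\sigma>0$. A player adaptively uses at most $mn$ distinct points $\xi\in\mathbb B(0,2R)$. It may observe $\nabla V(\xi)$ exactly, and may make at most $N_0$ value calls, each returning $V(\xi)-\langle\theta,\xi\rangle$ plus fresh $\mathcal N(0,\sigma^2)$ noise. It then lists at most $\mathsf k$ points. Suppose that one of the following holds:*

- *(a) the value calls always use at most $n/10$ distinct points;*
- *(b) $N_0\le c\,n^2\sigma^2(R^{-2}+m^{-3}\ell^{-8})$.*

*Then the list meets $\mathbb B(\theta,1/2)$ with probability at most $\mathsf k\,e^{-n/25}$.*

*Proof. Step 1: the posterior.* Fix the player's seed. Each observation is a linear functional of Gaussian variables, selected using only earlier observations. By induction on the calls, the posterior given the transcript is the Gaussian posterior of the fixed design consisting of the calls actually made. It therefore suffices to bound the posterior covariance for every admissible fixed design.

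Let $X$ consist of the design points and the origin, so that $|X|\le2mn$. Let $(\xi_t)$ be the points of the value calls, listed with multiplicity. The observation vector is $\mathsf Y_0-\mathsf A\theta$. Here $\mathsf Y_0$ is centred Gaussian with covariance $\mathsf G$ and is independent of $\theta$. The vector $\mathsf A\theta$ has entries $\langle\theta,\xi_t\rangle$ in the value positions and zeros in the gradient positions.

Since $\sigma>0$, the range of $\mathsf A$ lies in that of $\mathsf G$. The posterior covariance is therefore
$$\Sigma=(nI+\mathcal I)^{-1},\qquad \mathcal I=\mathsf A^\top\mathsf G^+\mathsf A .$$

Say that $h$ has *cost* $\mathsf c$ if $(\mathcal Lh)^2\le\mathsf c\operatorname{Var}(\mathcal LV)$ for all $\mathcal L$ as in (4). If in addition $\nabla h=0$ on $X$, then for every $\vartheta\in\mathbb R^n$,
$$\vartheta^\top\mathcal I\vartheta\le\mathsf c+\sigma^{-2}\sum_t\big(h(\xi_t)-\langle\vartheta,\xi_t\rangle\big)^2 . \tag{10}$$
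Indeed, $\mathsf A\vartheta$ is the vector of observed functionals of $h$, plus the misfit in the value positions. For any vector $y$, the quantity $y^\top\mathsf Gy$ is the variance contributed by $V$ plus that contributed by the noise. By Cauchy–Schwarz, $\langle y,\mathsf A\vartheta\rangle^2$ is at most $y^\top\mathsf Gy$ times the right side of (10). Taking $y=\mathsf G^+\mathsf A\vartheta$ proves (10).

*Step 2: a large subspace with little information.* We find an orthogonal projection $\Pi$ of rank at least $0.9n$ such that, for $\vartheta\sim\mathcal N(0,\Pi/n)$,
$$\operatorname{tr}(\Pi\mathcal I)/n=\mathbb E\,\vartheta^\top\mathcal I\vartheta\le n/10 . \tag{11}$$

Under (a), project onto the orthogonal complement of the $\xi_t$ and take $h=0$ in (10).

Under (b), suppose first that $N_0\le2cn^2\sigma^2/R^2$. Take $\Pi=I$ and $h=0$. The expectation is at most $4N_0R^2/(n\sigma^2)\le8cn$, which suffices for small $c$.

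In the remaining case, $N_0\le2cn^2\sigma^2/(m^3\ell^8)$. Apply Lemma 9 with $k=\lceil120m\ell\rceil$ and $r=A\sqrt\ell\,\delta$. Since $\log(2|X|^2)\le3\ell$, we have $|X_0|\le n/10$. Let $\Pi$ project onto $X_0^\perp$.

Let $\lambda$ be the Lipschitz constant of $\varphi=\langle\vartheta,\cdot\rangle$ restricted to $X$. It is the largest absolute value of at most $|X|^2$ centred Gaussians of variance at most $1/n$. Hence $\mathbb E\lambda^2\le C\ell/n$.

If $\lambda=0$, take $h=0$. Otherwise, let $f$ be given by Lemma 9. Apply Lemma 8 to $f(\delta\,\cdot)/(\lambda\delta)$ on $X/\delta$, obtaining $h_0$, and put $h=\lambda\delta\,h_0(\cdot/\delta)$. Then $h=f$ and $\nabla h=0$ on $X$. The value and gradient of $h_0$ vanish at the origin, so (4) and (8) show that $h$ has cost
$$\mathsf c=C(\lambda\delta/\tau)^2\,mn\ell^2 .$$
The expectations of the two terms in (10) are therefore at most
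$$\frac{Cmn\ell^4}{\delta^2}=\frac{Cn}{C_1^2}\qquad\text{and}\qquad\frac{4N_0k^2r^2\,\mathbb E\lambda^2}{\sigma^2}\le\frac{CC_1^2N_0m^3\ell^8}{n\sigma^2}.$$
Choose $C_1$ large, and then $c$ small, so that each is at most $n/20$. This proves (11).

*Step 3: small balls.* Since $I/n-\mathcal I/n^2\preceq\Sigma\preceq I/n$, (11) gives $\operatorname{tr}\Sigma\ge\operatorname{tr}(\Pi\Sigma)\ge0.8$.

Given the transcript, each listed point $z$ is fixed. The distance $\|\theta-z\|$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian, with second moment at least $0.8$. By (G1), its mean is at least $\sqrt{0.8-1/n}\ge0.8$, and it is at most $1/2$ with probability at most $e^{-n/25}$. Sum over the list. ∎

## E Proof of Theorem 3

Put $M=\lfloor c_2T\rfloor$ and $R=R_0\kappa$. The absolute constants $R_0\ge20$ and $c_2\le1$ are fixed below, in that order. Let
$$p=\lfloor d/(2M)\rfloor,\qquad n=d-Mp\in[d/2,d],\qquad m=\max\{1,\,3D/(Mn)\}.$$
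With a large enough constant in the hypotheses, $1\le M\le n/400$, and both $p$ and $n$ exceed any prescribed multiple of $\Lambda$. Also $\ell\le C\Lambda$.

### E.1 The instance

Write $x=(y_1,\dots,y_M,z)$, with $y_j\in\mathbb R^p$ and $z\in\mathbb R^n$. Independently for each $j$, draw a uniform unit vector $a_j\in\mathbb R^p$, a *key* $\theta_j\sim\mathcal N(0,I/n)$, and a copy $V_j$ of (8).

Put $[y]=\sqrt{1+\|y\|^2}$, and define
$$s_j=\langle a_j,y_j\rangle-\tfrac12[y_j],\qquad e_j=\psi(2s_j/R-1),\qquad b_j=e_j\,\psi\Big(\sum_{i<j}e_i^2\Big),$$
$$q(z)=\psi(\|z\|/R-1)\,z,\qquad \xi_j=b_j\,q(z)\in\mathbb B(0,2R),$$
$$\Gamma(s)=\int_0^s\psi(1-t)\psi(t-R)\,dt,\qquad \Upsilon(s)=\int_{-2}^s\psi(|t|-1)\,dt .$$
Both $\Gamma$ and $\Upsilon$ are nondecreasing, with $0\le\Gamma\le R+1$ and $0\le\Upsilon\le4$. We have $\Gamma=0$ on $(-\infty,0]$, $\Gamma'=1$ on $[1,R]$, and $\Upsilon'=1$ on $[-1,1]$.

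The normalized instance is
$$F_0=\frac12\|z\|^2+\sum_j\big(V_j(\xi_j)-\langle\theta_j,\xi_j\rangle\big)+\frac1{200}\sum_j\Big(\frac14[y_j]-\Gamma(s_j)-\chi(z-\theta_j)\Upsilon(s_j)\Big). \tag{12}$$
Its known component is $\nabla(F_0-U)$ and its residual is $\nabla U$, where $U=-\sum_j\langle\theta_j,\xi_j\rangle$.

Informally, $s_j$ measures progress in stage $j$, and $b$ selects the first unfinished stage. The residual pulls $z$ towards that stage's key. Near the key, the *lock* $\chi(z-\theta_j)\Upsilon(s_j)$ starts the stage, and $\Gamma$ completes it.

Let $\Theta$ be the matrix with columns $\theta_j$. Let $\mathcal G$ be the event that its singular values lie in $[0.9,1.1]$ and that every $V_j$ satisfies (9). By (G3) and a union bound, $\mathbb P(\mathcal G)\ge0.9$.

**Lemma 11 (Regularity).** *On $\mathcal G$, for an absolute constant $C_0$,*
$$\|\nabla^2F_0\|\le C_0,\qquad\|\nabla^2U\|\le C_0/R,\qquad F_0(0)-\inf F_0\le3MR .$$

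*Proof.* Derivatives are measured in Euclidean operator norms. As a function of $e$, the factor $\psi(\sum_{i<j}e_i^2)$ has first and second derivatives bounded by $C$. It vanishes, with these derivatives, unless $\sum_{i<j}e_i^2<1$. The sum of $e_j^2$ over the indices satisfying that inequality is at most two. Hence $\|b\|^2\le2$, and by the product rule the first two derivatives of $e\mapsto b$ are bounded by $C$.

We have $\|\nabla s_j\|\le3/2$, $\|\nabla^2s_j\|\le1/(2[y_j])$ and $[y_j]\ge2s_j$. The function $e_j$ varies only where $s_j\ge R/2$. So the blockwise map $y\mapsto e$ has first and second derivatives bounded by $C/R$ and $C/R^2$, and the same holds for $y\mapsto b$.

Next, $\|q\|\le\min\{\|z\|,2R\}$, and the first two derivatives of $q$ are bounded by $5$ and $C/R$. As $U=-\langle\Theta b,q\rangle$, this proves the bound on $\nabla^2U$.

The map $x\mapsto(\xi_j)_j=b\otimes q$ and its first two derivatives are bounded by $3R$, $C$ and $C/R$. As a function of $(\xi_j)_j$, the sum $\sum_jV_j(\xi_j)$ has Hessian at most $1/100$ and gradient at most $3R/100$. Its Hessian in $x$ is therefore bounded by $C$.

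The keys are more than distance one apart, so at most one lock is active near any point. The other terms of the last sum in (12) have a bounded block-diagonal Hessian. This proves the bound on $\nabla^2F_0$.

Finally, $F_0(0)=M/800$. The first two terms of (12) sum to at least $0.49\|z\|^2-1.6\|z\|\ge-2$. The third is at least $M/800-M(R+5)/200$. ∎

**Lemma 12 (Every stage must be completed).** *Let $c_0=1/20000$. If $R_0$ is large enough, then on $\mathcal G$ every point with $\|\nabla F_0\|\le c_0$ has $s_j>R$ for all $j$.*

*Proof.* We have
$$\nabla_zF_0=z+(\nabla q)^\top\Big(\sum_jb_j\nabla V_j(\xi_j)-\Theta b\Big)-\frac1{200}\sum_j\Upsilon(s_j)\nabla\chi(z-\theta_j). \tag{13}$$
Here $\|\sum_jb_j\nabla V_j(\xi_j)\|\le\|z\|/50$ and $\|\Theta b\|\le1.6$, and the last term has norm at most $0.1$. Thus $\|\nabla F_0\|\le c_0$ forces $\|z\|\le10$.

The gradient of the first sum in (12) with respect to $b$ is then bounded by $C$. Its gradient in $y$ is therefore at most $C/R\le c_0$, once $R_0$ is large. Put $t_j=\Gamma'(s_j)+\chi(z-\theta_j)\Upsilon'(s_j)\ge0$. The bound on $\nabla_{y_j}F_0$ now implies
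$$\Big\|\Big(\frac14+\frac{t_j}{2}\Big)\frac{y_j}{[y_j]}-t_ja_j\Big\|\le\frac1{50}. \tag{14}$$
The left side is at least $t_j/2-1/4$. Hence $t_j<1$, and in particular $s_j\notin[1,R]$.

Suppose $s_j\le-1$. Then $\langle a_j,y_j\rangle\le[y_j]/2-1$, which implies $\|y_j\|\ge1/3$. Since $\|y_j\|^2/[y_j]\ge[y_j]-1$, the component along $y_j$ of the vector in (14) is at least
$$\frac{\|y_j\|}{4[y_j]}\ge\frac1{4\sqrt{10}}>\frac1{50}.$$
This is impossible, so each $s_j$ lies in $(-1,1)\cup(R,\infty)$.

If some $s_j$ lies in $(-1,1)$, take the first such $j$. Then $b$ is the $j$th unit vector, and $q$ is the identity near $z$. Equation (13) gives
$$\|z-\theta_j\|\le\|z\|/100+0.1+c_0<1/4 .$$
So $t_j\ge1$, a contradiction. ∎

### E.2 The stages are paid for separately

Run a $(D,N)$-algorithm on (12), with exact known calls and value noise $\mathcal N(0,\sigma^2)$. Enforce its budgets also off $\mathcal G$. Treat its output as a final known call, so that it uses at most $D+1$ points.

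Let $\tau_j$ be the index of the first call with $s_j>0$, and $\tau_j'$ that of the first call with $\|z-\theta_j\|<1/2$. These are infinite if there is no such call. Put $\tau_0=1$. *Phase $j$* consists of the calls with indices in $[\tau_{j-1},\tau_j')$, and may be empty.

*Step 1: the key is found before the stage is entered.* Modify (12) by replacing $e_j$ with one and deleting $\Gamma(s_j)$ and lock $j$. The modified instance does not depend on $a_j$. It gives the same answers as (12) before time $\min\{\tau_j,\tau_j'\}$. Since $s_j>0$ implies $\langle a_j,y_j\rangle>\|y_j\|/2$, applying (G4) to the modified run gives
$$\mathbb P(\tau_j<\infty,\ \tau_j\le\tau_j')\le(D+1)e^{-p/8}. \tag{15}$$

*Step 2: cheap phases are unlikely.* Put $D_0=3D/M\le mn$ and $N_0=3N/M$. Call phase $j$ *cheap* if $\tau_j'<\infty$, at most $D_0$ points are deployed for the first time during it, and it contains at most $N_0$ value calls. Suppose that
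$$\min\{D_0,N_0\}\le n/10\qquad\text{or}\qquad N_0\le c\,n^2\sigma^2(R^{-2}+m^{-3}\ell^{-8}), \tag{16}$$
with $c$ as in Proposition 10.

We construct a player for that proposition, with hidden pair $(\theta_j,V_j)$. The player draws all the other parameters of the instance and simulates the algorithm with lock $j$ deleted.

If $j\ge2$ and a requested point has $s_{j-1}\le0$, then $\xi_j=0$ in a neighbourhood of that point, and the player answers without using its own oracle. Every other call is answered by one call at $\xi_j$. This is possible because, without lock $j$, the known component depends on the hidden pair only through $\nabla V_j(\xi_j)$. The value depends on it only through $V_j(\xi_j)-\langle\theta_j,\xi_j\rangle$.

The player stops when the algorithm ends, or when answering would exceed $D_0$ points or $N_0$ value calls to its own oracle. It lists the $z$-parts of all points requested, including the last.

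The simulation agrees with the true run up to the request at time $\tau_j'$. Any point forwarded before that time was first deployed during phase $j$. So if the phase is cheap, the list meets $\mathbb B(\theta_j,1/2)$. Proposition 10 gives
$$\mathbb P(\text{phase }j\text{ is cheap})\le(D+1)e^{-n/25}. \tag{17}$$

*Step 3: counting.* Summed over $j$, the probabilities in (15) and (17) are at most $0.1$, by the dimension hypothesis. Suppose that none of these events occurs, that $\mathcal G$ holds, and that $\|\nabla F_0(\widehat x)\|\le c_0$.

By Lemma 12, every $\tau_j$ is finite, so $\tau_j'<\tau_j$. No phase is empty, since an empty phase would be cheap. Thus $\tau_{j-1}<\tau_j'<\tau_j$ for all $j$, and the phases are disjoint. At most $M/3$ of them exceed $D_0$ new points, and at most $M/3$ exceed $N_0$ value calls. Some phase is therefore cheap, a contradiction.

Under (16), we conclude that
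$$\mathbb P\big(\mathcal G,\ \|\nabla F_0(\widehat x)\|\le c_0\big)\le0.1 . \tag{18}$$

### E.3 Rescaling

Let $r=C_0\varepsilon/(c_0L)$, and set
$$F(x)=\frac{\varepsilon r}{c_0}F_0(x/r),\qquad g_{\mathrm K}(x)=\frac{\varepsilon}{c_0}\big(\nabla F_0-\nabla U\big)(x/r).$$
On $\mathcal G$, Lemma 11 shows that $\nabla F$ is $L$-Lipschitz and that $v$ has Lipschitz constant at most $L/R\le L_v$. The initial gap is at most $3C_0R_0M\varepsilon^2/(c_0^2L_v)$, which is at most $\Delta_F$ for small $c_2$. So Assumption 1 holds.

Accuracy $\varepsilon$ for $F$ corresponds to accuracy $c_0$ for $F_0$. Noise level $\sigma_F$ corresponds to $\sigma=c_0^2\sigma_FL/(C_0\varepsilon^2)$, so $n\sigma^2\asymp\nu$. Also $Mn\asymp dT$.

For an algorithm that succeeds, the probability in (18) is at least $\mathbb P(\mathcal G)/2\ge0.45$. Hence both alternatives in (16) fail. The failure of the first gives
$$\min\{D,N\}>Mn/30\ge c\,dT,$$
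and consequently $m\le CD/(dT)$. The failure of the second gives
$$N\ge cMn^2\sigma^2\Big(\frac1{R^2}+\frac1{m^3\ell^8}\Big)\ge c\,dT\Big(\frac{\nu}{\kappa^2}+\frac{\nu}{\Lambda^8}\Big(\frac{dT}{D}\Big)^3\Big).$$
Averaging the two bounds on $N$ proves Theorem 3. ∎
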